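# Adding the Universal Set to Description Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the description logic $\mathcal{ALC}^\Omega$ of Giordano and Policriti concepts are sets, but they need not be elements of the domain. We ask what follows from a knowledge base when the domain is the whole set-theoretic universe, so that every concept, $\top$ included, belongs to it. We add inverse roles, singletons and unary union to the language, and assume extensionality for non-empty sets. Using the consistency of Quine's NF, we show that a knowledge base has a model satisfying full stratified comprehension as soon as it has a model containing its own finite subsets. In particular, the universal theorems of NF about Boolean operations, singleton, power-set and union all follow from extensionality and the definitions of these operations. Infinity and Choice do add consequences, and we determine them exactly: they are those of a linear ordering of concepts by size in which no infinite concept has the size of its power-set. The resulting satisfiability problems are NExpTime-complete. For the original language, conservativity of stratified comprehension and NExpTime-completeness also hold without extensionality.

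## 1 Introduction

Metamodeling lets a concept occur as an instance of another concept. Giordano and Policriti [10] give this a literal set-theoretic meaning. Their logic $\mathcal{ALC}^\Omega$ has membership axioms $C\in D$ and power-set concepts $\mathtt{Pow}(C)$, and its domain $\Delta$ is a transitive set in a model of a four-axiom set theory $\Omega$. A concept has to be an element of $\Delta$ only if an axiom says so, and $\mathtt{Pow}(C)$ collects only those subsets of $C$ that happen to lie in $\Delta$.

This affects what can be inferred. Suppose that no group of eagles has a mixed legal status,
$$\mathtt{Pow}(\mathit{Eagle})\sqsubseteq \mathtt{Pow}(\mathit{CannotHunt})\sqcup\mathtt{Pow}(\neg \mathit{CannotHunt}),$$
and that Harry is an eagle who cannot be hunted. One expects to conclude that no eagle can be hunted, since any eagle forms a group with Harry. In $\mathcal{ALC}^\Omega$ the conclusion fails, because that group may be missing from $\Delta$.

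The radical remedy is to let $\Delta$ be the entire universe. This option is set aside in [10], since $\top$ must denote a set and the universe is in general not one. But $\Omega$ does not forbid a universal set, and there are rich set theories that have one: Quine's NF [17], Jensen's variant NFU with atoms [14], and NFU with Infinity and Choice, which we call NFUC. So we ask: *which description logic results when the domain is the universe, and how much does it depend on the set theory?*

We answer this for an extension $\mathcal{ALCOI}^V$ of $\mathcal{ALC}^\Omega$, assuming extensionality for non-empty sets. Call a model *replete* if all finite subsets of its domain are elements of it. We first prove that every knowledge base with a replete model has a model whose domain satisfies NFU (Proposition 4). Thus, once finite sets are available, the remaining stratified comprehension axioms yield nothing new. The proof uses the consistency of NF, due to Holmes and Wilshaw [13], and this cannot be avoided. As a consequence we obtain a finite axiomatization of the universal theory of NF in the language of Boolean operations, singleton, power-set and union (Corollary 1).

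Choice changes the logic: three axioms of the original language are enough to contradict it. We prove that a knowledge base has a model satisfying NFUC exactly when it has a replete model whose concepts can be *graded* by size, with no infinite concept having the grade of its power-set (Proposition 5). In this sense, comparability of sizes and Specker's refutation of Choice in NF [21] account for everything that NFUC adds.

Both results pass through finite certificates of exponential size, and all the associated satisfiability problems are NExpTime-complete (Proposition 6).

Section 2 recalls the set theories and Section 3 defines the logic. Section 4 extracts certificates from replete models, and Section 5 turns certificates into universes. Section 6 treats the original, non-extensional setting. Sections 7 to 9 contain discussion, related work and conclusions. Two lemmas that adapt standard constructions are proved in the Appendix.

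## 2 Preliminaries

### 2.1 The theory $\Omega$ and the logic $\mathcal{ALC}^\Omega$

The axioms of $\Omega$ are
$$x\in y\cup z\leftrightarrow x\in y\vee x\in z,\qquad x\in y\setminus z\leftrightarrow x\in y\wedge x\notin z,$$
$$x\subseteq y\leftrightarrow\forall z(z\in x\to z\in y),\qquad x\in \mathit{Pow}(y)\leftrightarrow x\subseteq y.$$
The logic $\mathcal{ALC}^\Omega$ adds to $\mathcal{ALC}$ the concepts $C\setminus D$ and $\mathtt{Pow}(C)$ and the axioms $C\in D$ and $(C,D)\in R$. Individual names denote atoms. Its fragment without roles and individual names is $\mathcal{LC}^\Omega$. Under the semantics of [10], satisfiability in $\mathcal{ALC}^\Omega$ is ExpTime-complete.

### 2.2 The theories NFU, NF and NFUC

A formula is *stratified* if its variables can be given integer levels so that $x=y$ occurs only with equal levels, and $x\in y$ only with $y$ one level above $x$. *Stratified comprehension* says that, for each stratified formula with parameters, some object has as its members exactly the objects satisfying the formula.

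The theory NFU consists of stratified comprehension, a constant $\emptyset$ without members, and extensionality for non-empty objects. Empty objects other than $\emptyset$ are *atoms*, and all other objects are *sets*. We write $V$ for the universal set and $\mathcal P(X)$ for the set of all sets included in $X$. Relations and functions are sets of Kuratowski pairs. The theory NF adds to NFU that there are no atoms, so that $\mathcal P(V)=V$. The theory NFUC adds instead Infinity (some set is Dedekind-infinite) and Choice ($V$ can be well-ordered).

Our metatheory is ZFC, and "finite" means really finite unless a model is indicated. In a model of NFU, the rule
$$F(|X|)=|\mathcal P(X)|$$
gives a well-defined, monotone, external map on cardinals. We use the following facts; see [9, 12] for those without a citation.

- **(N1)** NFU proves the Cantor–Bernstein theorem and the existence of Cartesian products.
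- **(N2)** NF is consistent [13]. It proves that $V$ cannot be well-ordered [21], and that $V$ is the union of two disjoint sets of cardinal $|V|$.
- **(N3)** NFUC proves that cardinals are linearly ordered, and that every infinite set is the union of two disjoint sets of its own cardinal. The natural numbers of a model of NFUC satisfy Peano arithmetic. On them, the map $T$ sending $|X|$ to $|\{\{x\}:x\in X\}|$ is an automorphism, and $F(x)=2^{Tx}$.

A cardinal $\lambda\neq0$ is *idempotent* if a set of that size splits into two sets of size $\lambda$. Such a set then splits into any finite number of them. By (N1), its size does not change if we remove finitely many elements, or take its union with finitely many sets of size at most $\lambda$.

The next lemma is a version of the Rieger–Bernays permutation method, first applied to NF by Scott [18].

**Lemma 1.** *Let $\mathcal N\models\mathrm{NFU}$, and let $g:\mathcal P(U)\to U$ be an injection in $\mathcal N$. Let $\mathcal N_g$ be the structure on the members of $U$ in which $g(X)$ is the set having the members of $X$, and objects outside the range of $g$ are atoms. Then $\mathcal N_g\models\mathrm{NFU}$. If $U$ is well-orderable in $\mathcal N$, then $\mathcal N_g$ satisfies Choice. If $U$ is Dedekind-infinite in $\mathcal N$, then $\mathcal N_g$ satisfies Infinity.*

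When $\mathcal N\models\mathrm{NF}$ and $g$ permutes $V$, one calls $\mathcal N_g$ a *permutation model* of $\mathcal N$. It satisfies the same stratified sentences as $\mathcal N$ [9, 18].

If $g$ is onto, then $\mathcal N_g\models\mathrm{NF}$ (compare [1]). So (N2) gives a local form of Specker's theorem:

- **(N4)** In a model of NFUC, $F(\lambda)\neq\lambda$ for every cardinal $\lambda$.

## 3 The description logic $\mathcal{ALCOI}^V$

Concepts are built from concept names $A$, role names $R$ and individual names $a$ by
$$C,D::=A\mid\bot\mid\neg C\mid C\sqcup D\mid\exists R.C\mid\exists R^-.C\mid\mathtt{Pow}(C)\mid\textstyle\bigcup C\mid\{a\}\mid\{C\}.$$
The constructors $\top,\sqcap,\setminus,\forall R$ are the usual abbreviations. Both $\{a\}$ and $\{C\}$ are called *nominals*.

A *knowledge base* $K$ is a finite set of axioms $C\sqsubseteq D$ and $C\not\sqsubseteq D$. We read $C\in D$ as $\{C\}\sqsubseteq D$ and $(C,D)\in R$ as $\{C\}\sqsubseteq\exists R.\{D\}$, and treat assertions about individuals similarly. The language therefore includes that of $\mathcal{ALC}^\Omega$.

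**Definition 1.** A *membership structure* is a set $\Delta$ with a map $\mathit{ext}:\Delta\to2^\Delta$ and an element $o$ such that $\mathit{ext}(o)=\emptyset$. The sets $\mathit{ext}(d)$ are its *extensions*. Elements other than $o$ with empty extension are *atoms*, and the others are *sets*. Distinct sets must have distinct extensions.

An *interpretation* $I$ is a membership structure together with subsets $A^I$, binary relations $R^I$ and atoms $a^I$, for the names under consideration. The constructors of $\mathcal{ALCOI}$ have their usual meaning, and
$$\mathtt{Pow}(C)^I=\{d:\mathit{ext}(d)\subseteq C^I\},\qquad ({\textstyle\bigcup} C)^I=\bigcup_{d\in C^I}\mathit{ext}(d),$$
$$\{C\}^I=\{d: d\text{ is a set and }\mathit{ext}(d)=C^I\}.$$
It is a *model* of $K$ if it satisfies the axioms of $K$ and $\{C\}^I\ne\emptyset$ for every nominal $\{C\}$ occurring in $K$.

As the axioms of $\Omega$ dictate, atoms are instances of every $\mathtt{Pow}(C)$. Since axioms can be negated, entailment reduces to unsatisfiability, and we discuss only satisfiability.

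**Definition 2.** An interpretation is

- *replete* if every finite subset of $\Delta$ is an extension;
- *universal* if all singletons and all $A^I$ are extensions, and the family of extensions is closed under the operations interpreting $\neg,\sqcup,\exists R,\exists R^-,\mathtt{Pow}$ and $\bigcup$;
- an *NFU-interpretation* if its membership structure satisfies NFU, each $A^I$ is an extension, and each $R^I$ is coded by a set of pairs.

NF- and NFUC-interpretations are defined in the same way. A model of $K$ of one of these three kinds is called an NFU-, NF- or NFUC-model.

In a universal interpretation $\Delta$ is itself a model of $\Omega$, and every concept is an element of it. Universal interpretations are replete. NFU-interpretations are universal, since all the operations have stratified definitions.

To describe the effect of Choice we need an abstract notion of size.

**Definition 3.** A *grading* of $I$ consists of a linear order $L$ with least element $0$, a strictly increasing map $f:L\to L$ that fixes $0$ and nothing else, and a value $\mu(C)\in L$ for every concept $C$, depending only on $C^I$. We require:

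- **(G1)** $\mu(C)=0$ if and only if $C^I$ is finite;
- **(G2)** $\mu(C\sqcup D)=\max(\mu(C),\mu(D))$;
- **(G3)** if $k\ge1$ and $E=\mathtt{Pow}(C)\sqcap\neg\mathtt{Pow}(D_1)\sqcap\dots\sqcap\neg\mathtt{Pow}(D_k)$ has an instance, then $\mu(E)=f(\mu(C))$.

*Example 1.* Let $K$ say that the catalogues are exactly the non-empty collections of catalogues, and that there are a public one and a private one:
$$\mathit{Cat}\equiv\mathtt{Pow}(\mathit{Cat})\sqcap\neg\mathtt{Pow}(\bot),\qquad B_1\in \mathit{Cat}\sqcap \mathit{Public},\qquad B_2\in \mathit{Cat}\sqcap\neg \mathit{Public}.$$
For a replete model, take two distinct objects $q_1=\{q_1\}$ and $q_2=\{q_2\}$ and close under the formation of finite sets. Let $\mathit{Cat}$ consist of the objects generated from $q_1,q_2$ by forming non-empty finite sets. Interpret $B_i$ by $\{q_i\}$ and $\mathit{Public}$ by $\{q_1\}$.

In every replete model $\mathit{Cat}$ is infinite, because $k=2^k-1$ has no solution $k\ge2$. By (G3) its grade would be a non-zero fixed point of $f$, so no replete model has a grading. By Propositions 4 and 5 below, $K$ has an NF-model but no NFUC-model.

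## 4 From replete models to finite certificates

### 4.1 Types and profiles

Fix $K$. Let $\Sigma$ be the least set of concepts that is closed under subconcepts, contains $\mathtt{Pow}(\bot)$, $\{\bot\}$ and the concepts in $K$, and contains $\mathtt{Pow}(\bigcup C)$ whenever it contains $\bigcup C$. Its size $n\ge3$ is linear in the size of $K$. Put $\Pi=\{C:\mathtt{Pow}(C)\in\Sigma\}$.

In a model $I$ of $K$, the *type* of $d$ is $\{C\in\Sigma:d\in C^I\}$. Let $\Theta$ be the set of types that occur. For $t\in\Theta$ put $\pi(t)=\{C:\mathtt{Pow}(C)\in t\}$, and let
$$\mathit{Pr}=\{\Pi\cap t_1\cap\dots\cap t_k:\ k\geq1,\ t_1,\dots,t_k\in\Theta\}.$$

The following notions apply to any set with a map $\tau$ onto $\Theta$, and in particular to $\Delta$ with its type map. The *cell* of $t$ is $\tau^{-1}(t)$. The *profile* of a subset $X$ is
$$\{C\in\Pi: C\in\tau(d)\text{ for all }d\in X\}.$$
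Thus $\mathit{Pr}$ is the set of profiles of non-empty subsets. The profile of $\emptyset$ is not in $\mathit{Pr}$, since it contains $\bot$. For $p\in \mathit{Pr}$ let
$$B_p=\{d:p\subseteq\tau(d)\},\qquad N_p=\{d:\pi(\tau(d))=p\}.$$
Subsets of profile $p$ are included in $B_p$. In a model, $N_p$ consists of the elements whose extension has profile $p$.

For each $C\in\Pi\setminus p$ we can choose an element of $B_p$ whose type omits $C$. This gives:

- **(W)** There is $W_p\subseteq B_p$, with at most $n$ elements, such that every $X$ with $W_p\subseteq X\subseteq B_p$ has profile $p$.

**Lemma 2.** *Let $I$ be a model of $K$ with set of types $\Theta$. Let $(\Delta',\mathit{ext}',o')$ be a membership structure, and let $\tau$ map $\Delta'$ onto $\Theta$. Suppose that, for all $d\in\Delta'$:*

- **(T1)** *$\mathit{ext}'(d)$ has profile $\pi(\tau(d))$;*
- **(T2)** *if $\bigcup C\in\tau(d)$, then $d\in \mathit{ext}'(e)$ for some $e$ with $C\in\tau(e)$;*
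- **(T3)** *if $\tau(d)$ contains a nominal, then $d$ is alone in its cell; and if it contains $\{C\}$, then $d$ is a set with extension $\{e:C\in\tau(e)\}$.*

*Then the structure expands to a model $I'$ of $K$ with type map $\tau$. In it, concept names are unions of cells and roles are unions of products of two cells.*

*Proof.* Let $A^{I'}=\{d:A\in\tau(d)\}$. Put $(d,e)\in R^{I'}$ if some pair in $R^I$ has types $\tau(d),\tau(e)$. Let $a^{I'}$ be the unique element that $\tau$ maps to the type of $a^I$. Its extension is empty by (T1). It differs from $o'$, because (T3) applied to $\{\bot\}$ shows that $\tau(o')$ is the type of $o$. So it is an atom.

We show by induction that $C^{I'}=\{d:C\in\tau(d)\}$ for $C\in\Sigma$. The Boolean and role cases hold because $\tau$ maps onto the types of $I$. The case of $\mathtt{Pow}$ is (T1). The case of nominals follows from (T3), as each nominal of $\Sigma$ lies in exactly one type.

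For $\bigcup C$, one inclusion is (T2). For the other, let $d\in \mathit{ext}'(e)$ and $C\in\tau(e)$. Since $I$ satisfies $C\sqsubseteq\mathtt{Pow}(\bigcup C)$, we have $\mathtt{Pow}(\bigcup C)\in\tau(e)$. Then (T1) gives $\bigcup C\in\tau(d)$.

Finally, the truth of the axioms of $K$ depends only on $\Theta$. ∎

### 4.2 Certificates

A certificate is a finite model together with instructions for enlarging it. The cells of the types in a set $G$ may grow, and those in a subset $H$ will become infinite.

**Definition 4.** A *certificate* for $K$ consists of a finite model $J$ of $K$ with set of types $\Theta$, sets $H\subseteq G\subseteq\Theta$, and a rank function $\rho:G\setminus H\to\mathbb N$. Call $p\in \mathit{Pr}$ *unbounded* if $p\subseteq t$ for some $t\in H$, and *bounded* otherwise. We require:

- **(C1)** No type in $G$ contains a nominal.
- **(C2)** A profile $p\in \mathit{Pr}$ is unbounded if and only if $p=\pi(s)$ for some $s\in H$.
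- **(C3)** For each bounded $p$, at least one of the following holds:
  - (i) no $t\in G$ includes $p$, and every subset of profile $p$ is an extension in $J$;
  - (ii) some $s_p\in G\setminus H$ has $\pi(s_p)=p$ and $\rho(s_p)>\rho(t)$ for all $t\in G$ that include $p$.

The certificate is *saturated* if every subset of bounded profile is an extension in $J$.

It is *graded* if it comes with a map $m:H\to\{1,\dots,|H|\}$ and a strictly increasing partial map $f$ from $m(H)$ to itself, without fixed points, such that for every unbounded $p$
$$\max\{m(s):s\in H,\ \pi(s)=p\}=f\big(\max\{m(t):t\in H,\ p\subseteq t\}\big).\tag{C4}$$

**Proposition 1 (Small certificates).** *If $K$ has a replete model, then it has a certificate with at most $4n(n+1)2^n$ elements and ranks below $2^n$. If the model has a grading, the certificate can be taken to be graded.*

*Proof.* Let $I$ be a replete model, with cells $I_t$. Let $G$ consist of the types whose cell has at least $4n$ elements, and $H$ of those whose cell is infinite. Let $\rho(t)$ be the number of cells smaller than $I_t$. Condition (C1) is clear.

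*The domain.* For each type $t$, put the following elements into $\Delta'$.

- If $t\notin G$, take every $d\in I_t$. For each such $d$ and each $\bigcup C\in t$, take an $e\in C^I$ with $d\in \mathit{ext}(e)$.
- If $t\in G$, take $4n$ elements of $I_t$. For each $\bigcup C\in t$, take an $e\in C^I$ with $I_t\subseteq \mathit{ext}(e)$ if there is one. Otherwise take two distinct elements of $C^I$ whose extensions meet $I_t$, and call them *guards* of $t$.

Guards exist because the extensions of the elements of $C^I$ cover $I_t$. Each type contributes at most $4n(n+1)$ elements, and $o\in\Delta'$. Put $J_t=I_t\cap\Delta'$, and let $\tau$ be the restriction of the type map.

*The extensions.* Say that $d\in\Delta'$ *splits* $t$ if $t\in G$ and $\mathit{ext}(d)$ meets $I_t$ without including it. For each $t\in G$, assign pairwise distinct non-empty proper subsets $Y_t(d)$ of $J_t$ to the elements that split $t$, giving complements of singletons to the guards of $t$. This is possible because $t$ has at most $2n$ guards and $2^{4n}-2\ge|\Delta'|$. Define
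$$\mathit{ext}'(d)\cap J_t=\begin{cases}Y_t(d)&\text{if $d$ splits $t$,}\\ \mathit{ext}(d)\cap J_t&\text{otherwise.}\end{cases}$$

Then $\mathit{ext}'(d)$ meets $J_t$ exactly when $\mathit{ext}(d)$ meets $I_t$, and includes $J_t$ exactly when $\mathit{ext}(d)$ includes $I_t$. Suppose that $d\ne e$ and $\mathit{ext}'(d)=\mathit{ext}'(e)$. By injectivity of the maps $Y_t$, neither element splits a type, so $\mathit{ext}(d)=\mathit{ext}(e)$. Hence we have a membership structure, and (T1) and (T3) hold. Condition (T2) holds by the choice of $\Delta'$, because the complements of two distinct singletons cover $J_t$. Lemma 2 gives a finite model $J$.

*Condition (C2).* From now on $B_p$ and $N_p$ are computed in $I$, so $p$ is unbounded exactly when $B_p$ is infinite. If $B_p$ is infinite, then by (W) infinitely many finite subsets have profile $p$, and $N_p$ is infinite by repleteness. If $B_p$ is finite, so is $N_p$, by extensionality.

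*Condition (C3).* Let $B_p$ have $k<\infty$ elements. By (W) and repleteness, $|N_p|\ge2^{k-n}$. Let $I_s$ be a largest cell in $N_p$. If some $t\in G$ includes $p$, then $k\geq4n$, and so
$$|I_s|\ge2^{k-2n}>k\ge|I_t|.$$
Therefore (ii) holds with $s_p=s$ whenever $s\in G$. If $s\notin G$, the same inequality shows that no $t\in G$ includes $p$. In that case $B_p$ and $N_p$ are included in $\Delta'$, and the elements of $N_p$ keep their extensions. Repleteness then gives (i).

*Condition (C4).* Suppose $I$ has a grading. Each cell is defined by a concept; for $t\in H$ let $m(t)$ be its grade, which is non-zero. For unbounded $p$, apply (G3) with $C$ the conjunction of $p$, and with the $D_i$ ranging over $\Pi\setminus p$, which contains $\bot$. Then $C^I=B_p$ and $E^I=N_p$, so (G1) and (G2) give (C4). It remains to restrict the graph of $f$ to $m(H)$ and renumber the grades in increasing order. ∎

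**Proposition 2 (Saturation).** *Every certificate can be turned into a saturated one with the same $\Theta,G,H$ and $\rho$. In particular, $H\neq\emptyset$.*

*Proof.* Fix a type $s_p$ for each $p$ satisfying (C3)(ii). Suppose that a subset $X$ of bounded profile $p$ is not an extension. Then $s_p$ is defined. Choose an element $r$ of type $s_p$. Add a new element $d$ of type $s_p$ with extension $X$, and put $d$ into the extension of every old element whose extension contains $r$.

The traces of the extensions on the old domain still distinguish distinct sets. Old extensions meet the same cells as before, so (T1) holds. The witnesses for $r$ in (T2) also serve for $d$. Condition (T3) holds by (C1) and because $d$ and $r$ have the same type. So Lemma 2 gives a model.

This model is again a certificate. Indeed, if (i) held for a profile $q$, then $r,d\notin B_q$, so the subsets of profile $q$ are unchanged and remain extensions.

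Suppose that this step could be repeated forever. Among the types receiving infinitely many elements, choose $s_p$ of least rank. Every type that includes $p$ is outside $G$ or has smaller rank. Hence $B_p$ eventually stops growing. But the elements of type $s_p$ always have distinct extensions included in $B_p$, a contradiction.

Finally, if $H$ were empty, every subset of the saturated finite domain would be an extension, which is impossible. ∎

## 5 From certificates to set-theoretic universes

### 5.1 The construction

One construction serves with and without Choice. It needs only cardinals that solve a finite system of equations.

**Proposition 3 (Realization).** *Fix a certificate for $K$ and a model $\mathcal N$ of NFU. Let $\lambda_t$, for $t\in H$, be pairwise comparable idempotent cardinals of $\mathcal N$ such that, for every unbounded $p$,*
$$\max\{\lambda_s:s\in H,\ \pi(s)=p\}=F\big(\max\{\lambda_t:t\in H,\ p\subseteq t\}\big).\tag{$*$}$$
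*Let $U$ be a set of $\mathcal N$ of cardinal $\max_{t\in H}\lambda_t$. Then $\mathcal N$ contains an injection $g:\mathcal P(U)\to U$ such that $\mathcal N_g$ expands to an NFU-model of $K$.*

*Proof.* By Proposition 2 we may assume that the certificate is saturated. Let $J_t$ be the cells of its model $J$.

In $\mathcal N$, partition $U$ into sets $U_t$, of size $\lambda_t$ for $t\in H$ and of size $|J_t|$ for $t\notin H$. To do so, use idempotence to find disjoint subsets of these sizes, and transport them along a bijection between their union and $U$. Let $\tau$ have value $t$ on $U_t$. In this proof $B_p$, $N_p$ and profiles refer to $(U,\tau)$.

Identify $J_t$ with a subset of $U_t$, which is all of $U_t$ when $t\notin H$. Let $r$ fix the elements of $J$ and send all of $U_t\setminus J_t$ to one element of $J_t$. For each set $d$ of $J$ put
$$\hat d=r^{-1}(\mathit{ext}(d)).$$
This is a Boolean combination of singletons and sets $U_t$, hence a set of $\mathcal N$. The sets $\hat d$ are pairwise distinct, and $\hat d$ has profile $\pi(\tau(d))$.

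For $p\in \mathit{Pr}$, the subsets of $U$ in $\mathcal N$ that have profile $p$ form a set of $\mathcal N$, namely
$$S_p=\mathcal P(B_p)\setminus\bigcup_{C\in\Pi\setminus p}\mathcal P(\{x:C\in\tau(x)\}).$$
We claim that $\mathcal N$ contains a bijection $g_p:S_p\to N_p$ with $g_p(\hat d)=d$ for all elements $d$ of $J$ in $N_p$.

Suppose $p$ is bounded. Then $B_p$ and, by (C2), $N_p$ consist of elements of $J$, and $\hat d=\mathit{ext}(d)$ for $d\in N_p$. By saturation $d\mapsto\hat d$ is a bijection from $N_p$ onto $S_p$. Being finite, its inverse belongs to $\mathcal N$.

Suppose $p$ is unbounded. By idempotence $|B_p|=\max\{\lambda_t:t\in H,\ p\subseteq t\}$, and $B_p\setminus W_p$ has the same size. By (W), the map $X\mapsto X\cup W_p$ injects $\mathcal P(B_p\setminus W_p)$ into $S_p$. Since also $S_p\subseteq\mathcal P(B_p)$, Cantor–Bernstein gives $|S_p|=F(|B_p|)$. By $(*)$ this is $|N_p|$. Take any bijection and correct it by finitely many transpositions. This proves the claim.

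The sets $S_p$ partition $\mathcal P(U)\setminus\{\emptyset\}$, while the sets $N_p$ are disjoint and omit $o$. So the maps $g_p$, together with $\emptyset\mapsto o$, form an injection $g$.

We apply Lemma 2 to $J$ and $\mathcal N_g$. Condition (T1) holds on each $N_p$ by construction. Every other element $x$ has empty extension, and $\pi(\tau(x))$ is then the profile of $\emptyset$.

For (T2), let $\bigcup C\in\tau(x)$. Then $r(x)\in \mathit{ext}(d)$ for some $d\in C^J$. So $x$ lies in $\hat d$, which is the extension of $d$ in $\mathcal N_g$.

For (T3), cells of types with nominals have not grown, by (C1). Moreover, if $\{C\}\in\tau(d)$, then $d=g(\hat d)$ and $\hat d=\{x:C\in\tau(x)\}$.

We obtain a model of $K$ whose membership structure satisfies NFU, by Lemma 1. Its cells are extensions. Hence so are its concept names, and its roles, being finite unions of products of cells, are coded by sets. ∎

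### 5.2 The logic of NFU and NF

Let $\mathsf{NoAtoms}$ be the axiom $\mathtt{Pow}(\bot)\sqsubseteq\{\bot\}$. The NF-models of $K$ are exactly the NFU-models of $K\cup\{\mathsf{NoAtoms}\}$.

**Proposition 4 (Finite sets suffice).** *The following are equivalent:*

1. *$K$ has an NFU-model;*
2. *$K$ has a universal model;*
3. *$K$ has a replete model;*
4. *$K$ has a certificate.*

*If they hold and $K$ contains $\mathsf{NoAtoms}$, then every model of NF has a permutation model that expands to an NF-model of $K$.*

*Proof.* We noted (1)⇒(2)⇒(3) in Section 3, and (3)⇒(4) is Proposition 1.

For (4)⇒(1), let $\mathcal N$ be any model of NF; one exists by (N2). In $\mathcal N$ the cardinal $|V|$ is idempotent and $F(|V|)=|V|$. So $(*)$ holds with all $\lambda_t=|V|$, and Proposition 3 applies with $U=V$. If $K$ contains $\mathsf{NoAtoms}$, then $\mathcal N_g$ has no atoms, so $g$ is a permutation of $V$. ∎

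Let $\Omega^+$ be $\Omega$ together with full extensionality and the axioms
$$x\in V,\qquad x\in\{y\}\leftrightarrow x=y,\qquad x\in{\textstyle\bigcup} y\leftrightarrow\exists z(x\in z\wedge z\in y).$$
All its operations are definable in NF.

**Corollary 1.** *A universal sentence in the language of $\Omega^+$, stratified or not, is provable in NF if and only if it is provable in $\Omega^+$. The same holds for every consistent extension of NF by stratified sentences.*

*Proof.* NF proves the axioms of $\Omega^+$. Conversely, suppose a model of $\Omega^+$ falsifies the sentence. Replace each equality by two inclusions. Some conjunction of literals is then satisfied in that model and implies the negated matrix.

Read this conjunction as a knowledge base, with variables as concept names, and add $\mathsf{NoAtoms}$. It has a universal model. By Proposition 4 it is satisfied in a permutation model of any given model of NF, and permutation models preserve stratified sentences. ∎

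### 5.3 The logic of NFUC

Cardinality itself need not be a grading. The map $F$ may fail to be injective, and an infinite concept may have a nonstandard natural number as its size, so that (G2) fails. We repair both defects by identifying nearby cardinals. The use of residues below goes back to Specker [21].

**Lemma 3.** *Every NFUC-interpretation has a grading.*

*Proof.* Let $\mathcal N$ be its membership structure. On the natural numbers of $\mathcal N$, put $\ell(0)=0$ and $\ell(x)=\lfloor\log_2x\rfloor$ for $x>0$. For cardinals $\kappa,\lambda$ write $\kappa\approx\lambda$ if, for some standard $k$, either

- both are infinite in $\mathcal N$ and $F^k(\kappa)=F^k(\lambda)$, or
- both are natural numbers of $\mathcal N$ and $|\ell^k(\kappa)-\ell^k(\lambda)|\le1$.

Note that $|x-y|\le2$ implies $|\ell(x)-\ell(y)|\le1$. Hence both conditions persist when $k$ increases, and $\approx$ is an equivalence relation. Its classes are intervals, because $F$ and $\ell$ are monotone. The class of $0$ consists of the standard numbers. Let $L$ be the linear order of the classes.

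We have $\kappa\approx\lambda$ if and only if $F(\kappa)\approx F(\lambda)$. This is clear for infinite cardinals. For natural numbers it follows from $\ell^{k+1}(F(x))=T(\ell^k(x))$, which holds by (N3). So $F$ induces a strictly increasing map $f:L\to L$, and $f(0)=0$.

By (N4), $f$ fixes no class of infinite cardinals. Suppose it fixes the class of a nonstandard number $x$, so that $F^2(x)\approx x$. Define $\ell^*$ in the arithmetic of $\mathcal N$ by $\ell^*(0)=0$ and $\ell^*(y)=\ell^*(\ell(y))+1$ for $y>0$. Its values at consecutive arguments differ by at most $1$. Also $\ell^*(y)=k+\ell^*(\ell^k(y))$ for nonstandard $y$ and standard $k$. Therefore
$$|\ell^*(F^2(x))-\ell^*(x)|\le1.$$
On the other hand $\ell^*(F(y))=T(\ell^*(y))+1$, and the automorphism $T$ preserves residues modulo $4$. So $\ell^*(F^2(x))\equiv\ell^*(x)+2\pmod 4$, a contradiction.

Identify $C^I$ with the set of $\mathcal N$ having that extension, and let $\mu(C)$ be the class of its cardinal. Then (G1) holds. We always have $|X\cup Y|\approx\max(|X|,|Y|)$: for infinite cardinals by (N3), and for natural numbers because $x\approx2x$. This gives (G2).

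For (G3), choose $w_i\in C^I\setminus D_i^I$ and let $W=\{w_1,\dots,w_k\}$. The map $X\mapsto X\cup W$ injects $\mathcal P(C^I\setminus W)$ into $E^I$. Since $k\geq1$, the set $E^I$ contains no atoms, and so it is included in $\mathcal P(C^I)$. Thus
$$F(|C^I\setminus W|)\le|E^I|\le F(|C^I|).$$
As $|C^I\setminus W|\approx|C^I|$, all three cardinals lie in the class $f(\mu(C))$. ∎

Conversely, every finite pattern allowed by a grading occurs among the cardinals of some model.

**Lemma 4.** *Let $Q$ be a finite non-empty set of integers, and let $f$ be a strictly increasing partial map from $Q$ to $Q$ without fixed points. Some model of NFUC has infinite cardinals $\nu_q$, for $q\in Q$, strictly increasing in $q$, such that $F(\nu_q)=\nu_{f(q)}$ whenever $f(q)$ is defined.*

**Proposition 5 (What Choice adds).** *The following are equivalent:*

1. *$K$ has an NFUC-model;*
2. *$K$ has a replete model with a grading;*
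3. *$K$ has a graded certificate.*

*Proof.* Lemma 3 gives (1)⇒(2), and Proposition 1 gives (2)⇒(3).

Assume (3). Apply Lemma 4 to $Q=m(H)$ and $f$, and put $\lambda_t=\nu_{m(t)}$. These cardinals are comparable and idempotent by (N3), and (C4) gives $(*)$. Proposition 3 yields an NFU-model of $K$ on some $\mathcal N_g$. The set $U$ is well-orderable and Dedekind-infinite in $\mathcal N$, so $\mathcal N_g\models\mathrm{NFUC}$ by Lemma 1. ∎

### 5.4 Complexity

**Proposition 6.** *Satisfiability of $\mathcal{ALCOI}^V$ knowledge bases is NExpTime-complete for each of the following classes of interpretations: replete, universal, NFU, NF and NFUC. Hardness holds already for $\mathcal{LC}^\Omega$.*

*Proof.* For the upper bound, by Propositions 1, 4 and 5 it suffices to guess and check a certificate of size $2^{O(n)}$. For NFUC it must be graded, and for NF we first add $\mathsf{NoAtoms}$ to $K$.

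The set $\mathit{Pr}$ is computed by closing under intersections. The only condition that quantifies over subsets of the domain is (C3)(i). By extensionality, it is enough to compare $|N_p|$ with the number of subsets of profile $p$. These numbers are computed in exponential time by processing the elements one at a time, with one binary counter for each subset of $\Pi$.

For the lower bound we use dependency quantified Boolean formulas. An instance consists of a propositional formula $\psi(x_1,\dots,x_r,y_1,\dots,y_k)$ and sets $Z_1,\dots,Z_k\subseteq\{1,\dots,r\}$. It is *true* if each $y_h$ can be chosen as a function of $(x_l)_{l\in Z_h}$ so that $\psi$ holds under all assignments to the $x_l$. Deciding this is NExpTime-complete [16].

Take concept names $A,B,X_l,Y_h$, and write
$$\overline C=A\setminus C,\qquad \mathit{Same}(C)=\mathtt{Pow}(C)\sqcup\mathtt{Pow}(\overline C),\qquad L_i=A\sqcap X_i\sqcap\overline{X_1}\sqcap\dots\sqcap\overline{X_{i-1}}.$$
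Let $\Psi$ be $\psi$ written as a concept, with $\overline C$ for negation. The knowledge base consists of:

1. $B\in A\sqcap X_1\sqcap\dots\sqcap X_r$ and $A\sqsubseteq\Psi$;
2. $L_i\sqsubseteq\overline{\mathtt{Pow}(\bot)}\sqcap\mathtt{Pow}(\overline{X_i}\sqcap X_1\sqcap\dots\sqcap X_{i-1})$, for all $i$;
3. $L_i\sqcap X_l\sqsubseteq\mathtt{Pow}(X_l)$ and $L_i\sqcap\overline{X_l}\sqsubseteq\mathtt{Pow}(\overline{X_l})$, for all $i<l$;
4. $\mathtt{Pow}(A)\sqcap\big(\sqcap_{l\in Z_h}\mathit{Same}(X_l)\big)\sqsubseteq \mathit{Same}(Y_h)$, for all $h$.

Consider a replete model, and read the $X_l$ as the bits of a number. By (2) and (3), an instance of $A$ with value $v>0$ has a member in $A$ with value $v-1$. By (1), all values therefore occur. If $d,e\in A^I$ agree on the bits in $Z_h$, then (4), applied to the set $\{d,e\}$, shows that they agree on $Y_h$. So the instance is true.

Conversely, suppose the instance is true. In any model of NFU put $z_0=\emptyset$ and $z_{v+1}=\{z_v\}$. Let $A^I=\{z_v:v<2^r\}$ and $B^I=\mathit{ext}(z_{2^r-1})$. Interpret the $X_l$ and $Y_h$ as subsets of $A^I$, according to the bits of $v$ and the chosen functions. All the axioms hold. Starting from a model of NF or of NFUC, we obtain a model in each of the five classes. ∎

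Guessing the conjunction of literals in the proof of Corollary 1, and using the same lower bound, we obtain:

**Corollary 2.** *The set of universal theorems of NF in the language of $\Omega^+$ is coNExpTime-complete.*

## 6 Dropping extensionality

The logic $\mathcal{ALC}^\Omega$ assumes no extensionality. For its original language the question can also be answered in that setting, by a simpler argument.

Let $\Omega_V$ extend $\Omega$ by a constant $V$ and, for each role name, a relation symbol $R$ and a function symbol $\exists R$. Its new axioms are
$$x\in V,\qquad x\in\exists R(y)\leftrightarrow\exists z(R(x,z)\wedge z\in y).$$
Taking the domain to be the universe means working in a model of $\Omega_V$. Concepts become terms, individual names become variables with no members, and knowledge bases become quantifier-free formulas.

**Proposition 7.** *A quantifier-free formula (with equality) that is satisfiable in a model of $\Omega_V$ is satisfiable in one that also satisfies stratified comprehension. The same conclusion holds for a quantifier-free formula in the language of $\Omega$ that is satisfiable in a model of $\Omega$. Both satisfiability problems are NExpTime-complete.*

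*Proof.* Let $\mathcal M$ satisfy $\varphi$, and let $E$ be the finite set of values of the terms and subterms of $\varphi$. We denote a value by any term that has it. For $d\in\mathcal M$ put
$$t(d)=\{e\in E:d\in e\},\qquad \pi(d)=\{e\in E:d\subseteq e\}.$$
Let $Z$ consist of $E$ and one representative of each pair $(t(d),\pi(d))$ occurring outside $E$. Let $\bar R$ be the image of $R$ under the resulting retraction onto $Z$, and put $[e]=\{z\in Z:e\in t(z)\}$. These finite data satisfy the following conditions.

- **(a)** Terms with the same main symbol and equal argument values have equal values. The map $[\cdot]$ commutes with $V,\cup,\setminus$ and $\exists R$, computed in $(Z,\bar R)$, and $[\mathit{Pow}(u)]=\{z:u\in\pi(z)\}$.
- **(b)** The sets $\pi(z)$, for $z\in Z$, are exactly the sets $\bigcap_{z\in Y}t(z)$, for $Y\subseteq Z$, where the empty intersection is $E$. Moreover $\pi(e)=\bigcap_{z\in[e]}t(z)$ for $e\in E$.
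- **(c)** The formula $\varphi$ is true when $u\in v$, $u\subseteq v$ and $R(u,v)$ are read as $v\in t(u)$, $v\in\pi(u)$ and $\bar R(u,v)$.

Only one inclusion in (b) needs comment. Given $Y$, the union of the Venn regions of $E$ that meet $Y$ is the extension of some $d\in\mathcal M$, and $\pi(d)=\bigcap_{z\in Y}t(z)$. Without $V$, this argument fails only if some $z\in Y$ has $t(z)=\emptyset$. In that case the intersection is empty, and so is $\pi(\mathit{Pow}(z))$, because $z\in \mathit{Pow}(z)$.

Conversely, take any finite data satisfying (a)–(c). In a model $\mathcal N$ of NFUC, partition $V$ into sets $U_z$ of size $|V|$, for $z\in Z$. Let $S_z$ be the set of all $X\in\mathcal P(V)$ such that
$$\bigcap\{t(z'):X\cap U_{z'}\ne\emptyset\}=\pi(z).$$
By (b), the sets $S_z$ are non-empty and cover $\mathcal P(V)$. Since $|S_z|\le|V|$, there is in $\mathcal N$ a surjection $h:V\to\mathcal P(V)$ mapping each $U_z$ onto $S_z$.

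Define a new membership relation by $x\in h(y)$, and define inclusion from it. Stratified formulas remain stratified under this translation, and $h$ is onto, so stratified comprehension holds. Interpret $R$ by the union of the products $U_z\times U_{z'}$ with $\bar R(z,z')$.

For $e\in E$, use (b) to choose $e^*\in U_e$ with $h(e^*)=\bigcup_{z\in[e]}U_z$. Interpret the function symbols so that a term of $\varphi$ with value $e$ now has value $e^*$. By (a), this is well defined and respects the axioms. On all other arguments, choose any object with the required extension. By (c), the resulting model of $\Omega_V$ satisfies $\varphi$.

The data have exponential size and can be checked in exponential time. For hardness, the knowledge base in Proposition 6 uses only relative complements, so it can be written in the language of $\Omega$, naming subterms by fresh variables. In the argument given there, replace $\{d,e\}$ by the union of the Venn regions of $d$ and $e$ with respect to $A$, the $X_l$ and the $Y_h$. This union exists in every model of $\Omega$. ∎

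In particular the existential fragment of $\Omega$, mentioned as unstudied in [10, Section 6], is NExpTime-complete.

## 7 Discussion

Taking the domain to be the universe has a computational price. No replete model is finite. Moreover, unless ExpTime = NExpTime, the polynomial translation into $\mathcal{ALCOI}$ given in [10] has no counterpart for the semantics considered here.

The consistency of NF is necessary for Proposition 4. The hereditarily finite sets form a replete model of $\mathsf{NoAtoms}$, so the proposition itself implies that NF has a model. The proofs of Propositions 5 and 7 do not use the consistency of NF.

In Definition 3, the absence of non-zero fixed points cannot be replaced by Cantor's inequality $f(x)>x$. In a graded replete model, (G3) always gives $f(\mu(\top))<\mu(\top)$. On the other hand, an infinite concept with $A\sqsubseteq\mathtt{Pow}(A)\sqcap\neg\mathtt{Pow}(\bot)$ has $\mu(A)<f(\mu(A))$. Lemma 4 shows that NFUC permits every finite alternation of the two directions.

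The choice of constructors matters. A concept expressing $x\in x$ would make universal interpretations impossible, by Russell's paradox. Number restrictions on roles are not covered, since Lemma 2 replaces roles by unions of products of cells.

## 8 Related work

Patel-Schneider and Fensel [15] explain how requiring all describable classes to exist leads to paradox in an ontology language layered over RDF. Motik [22] shows that the metamodeling of OWL Full is undecidable, and proposes decidable alternatives. In the higher-order logic of De Giacomo, Lenzerini and Rosati [7] complex expressions denote objects, but there is no power-set constructor. Our starting point is [10], which also suggests unary union, singletons and extensionality as possible additions.

Over the well-founded universe, unquantified formulas with power-set were shown decidable by Cantone, Ferro and Schwartz [4], and singletons were added in [3, 5]. Analysing a model through its Venn regions, and keeping only boundedly many elements of each, are ideas from that tradition and from modal filtration. The satisfiable formulas are different here: for example, $x=\mathit{Pow}(x)$ has a solution.

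Grishin's consistency proof for the three-type fragment of NF [11] already exploits the fact that Boolean structure sees only the finite sizes of regions. Since Scott's treatment of $x=\{x\}$ [18], permutation models have been used to prove particular unstratified statements consistent with NF; see [9]. Proposition 4 does this for a whole class of statements, and Proposition 6 decides the class.

Dawar, Forster and McKenzie [6] recall Hinnion's theorem on existential sentences in $\in$ and $=$, and prove that NF decides certain classes of stratified $\forall^*\exists^*$ sentences. The sentences in Corollaries 1 and 2 need not be stratified, and unfolding their operations leads in general to the prefix $\forall^*\exists^*\forall^*$. NF does not decide all of them; we axiomatize and recognize those that it proves.

Models of NFU built from automorphisms come from Jensen [14] and Boffa [2]; see also [20, Section 3.3]. Lemma 4 applies that construction with a prescribed automorphism. We know of no earlier characterization like Proposition 5, or earlier proof of the conservativity in Proposition 4.

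## 9 Conclusions

A description logic with power-set can take the whole universe as its domain and remain decidable. With extensionality for non-empty sets, the logic is the same for every closure requirement between finite sets and full stratified comprehension. Infinity and Choice give a strictly stronger logic, captured exactly by gradings. Satisfiability is NExpTime-complete in both cases. We leave open the treatment of number restrictions, in particular on membership itself, and the effect of axioms stronger than those of NFUC.

## Appendix

**Proof of Lemma 1.** Distinct sets of $\mathcal N_g$ come from distinct subsets of $U$, so they have different members. Membership in $\mathcal N_g$ is expressed in $\mathcal N$ by
$$\exists X\,(\langle X,y\rangle\in g\wedge x\in X),$$
where $X$ and $y$ have the same level, one above that of $x$. Treat each occurrence of $g$, $U$ and $g(\emptyset)$ as a separate parameter. A stratified formula about $\mathcal N_g$ then becomes a stratified formula about $\mathcal N$. It defines a set $X\subseteq U$, and $g(X)$ witnesses comprehension.

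The argument still works if the formula mentions a relation $W\in\mathcal N$ between variables of equal level. Hence every binary relation on $U$ in $\mathcal N$ is coded by a set of pairs of $\mathcal N_g$. A well-ordering of $U$ remains one, because the two structures have the same subsets of $U$. An injection of $U$ into a proper subset also remains one. ∎

**Proof of Lemma 4.** Put $z=\max Q+2$. Extend $f$, together with $z\mapsto z-1$, to an order automorphism $\sigma$ of $\mathbb Q$.

Take $\theta$ with $\theta=\beth_\theta$, so that $V_\theta$ contains infinitely many infinite strong limit cardinals. By the Ehrenfeucht–Mostowski theorem [8, 19], there is a model $M$ of the theory of $(V_\theta,\in)$ with an increasing sequence $(\kappa_q)_{q\in\mathbb Q}$ of such cardinals and an automorphism $j$ satisfying $j(\kappa_q)=\kappa_{\sigma(q)}$.

In $M$ let $U=V_{\kappa_z}$. Every subset of $j(U)$ is a member of $U$, since $j(\kappa_z)<\kappa_z$. Following [2], define $\mathcal N$ on the members of $U$ by
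$$x\in^{\mathcal N}y\iff j(x)\in y\ \text{ and }\ y\subseteq j(U).$$
Its sets are the objects $j(X)$, for $X\subseteq U$ in $M$, and $j(X)$ has extension $X$. So distinct sets have distinct extensions.

In a stratified formula, replace each variable $x$ of level $i$ by $x'=j^{-i}(x)$, ranging over $j^{-i}(U)$. Then $x\in^{\mathcal N}y$ becomes
$$x'\in y'\ \wedge\ y'\subseteq j^{-i}(U),$$
a formula of $M$ with a parameter. Likewise, a relation $W\in M$ between variables of level $i$ becomes $j^{-i}(W)$. So every unary or binary relation defined by such a formula, in variables of equal level, belongs to $M$.

It follows that $\mathcal N$ satisfies stratified comprehension, and that the binary relations coded in $\mathcal N$ are exactly the relations on $U$ in $M$. Thus $\mathcal N\models\mathrm{NFUC}$, and its cardinals can be identified with the cardinals of $M$ up to $|U|$. The power set in $\mathcal N$ of the set with extension $X$ has extension $\{j(Y):Y\subseteq X\}=\mathcal P^M(j(X))$. Therefore
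$$F(\nu)=2^{j(\nu)}.$$

The map $f$ has no cycles, being strictly increasing without fixed points. So for each $q\in Q$ there is a largest $k=k(q)\geq0$ such that $q$ is in the range of $f^k$. Injectivity gives $k(f(q))=k(q)+1$.

Let $\nu_q$ be obtained from $\kappa_q$ by applying $\kappa\mapsto2^\kappa$ in $M$ exactly $k(q)$ times. Since the $\kappa_q$ are strong limits, the $\nu_q$ are strictly increasing and lie below $\kappa_z$. Finally, $2^{j(\nu_q)}$ is obtained from $\kappa_{f(q)}$ by $k(q)+1$ exponentiations, so $F(\nu_q)=\nu_{f(q)}$. ∎
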